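# Exact Moment Alignment: When Empirical Sufficient Statistics Are Computationally Sufficient for Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering an Ising model from its population means and correlations is NP-hard. Moments of order proportional to the $\ell_1$ width $\gamma$ are known to allow efficient learning, and the lowest such order has been posed as an open question. We answer it, up to universal constants, for moments computed from one dataset. The answer depends on the size of the dataset. With $n$ spins and $M\lesssim\sqrt n$ samples, the empirical means and correlations determine the dataset, which can be recovered in polynomial time. Order two therefore suffices at every fixed width. More data makes the problem harder. For $M=n^a$ with $a>3k$, learning from the exact empirical moments of order $k$ is NP-hard once $\gamma\ge60k$. Unless NP = RP, the least order at fixed accuracy is $\Theta(\min\{1+\log_nM,\ \gamma\})$. We also determine the dependence on accuracy.

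**Table 1:** Learning the couplings of an Ising model from moments.

| | Moments supplied | Order | Complexity |
|---|---|---|---|
| Montanari (2015) | population | $2$ | NP-hard |
| Jayakumar et al. (2026) | approximate | $O(\gamma+\log\frac1\varepsilon)$ | polynomial |
| **This paper** | empirical, $\log n\lesssim M\lesssim\sqrt n$ | $2$ | polynomial |
| **This paper** | empirical, $\log n\lesssim M\lesssim n^{\lfloor k/2\rfloor}$ | $k\ge3$ | polynomial |
| **This paper** | empirical, $M=n^a$, $a>3k$ | $k\le\gamma/60$ | NP-hard |

## 1 Introduction

Data are often stored or released as a table of low-order moments. For an Ising model, means and correlations are sufficient statistics, so this loses no information. It can still make learning intractable. Models of bounded width are efficiently learnable from samples (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). In contrast, inverting the map from parameters to population moments is NP-hard (Bresler et al., 2014; Montanari, 2015).

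Jayakumar et al. (2026) showed that moments of order $O(\gamma+\log(1/\varepsilon))$ suffice to learn every coupling to accuracy $\varepsilon$. They asked for the lowest order that permits tractable learning. We study the first of their two observation models, in which all moments come from a shared dataset. The earlier hardness results do not decide this case even at order two. As Montanari (2015, Remark 2.3) notes, his theorem does not involve the sample size.

Our framing comes from moment alignment in domain generalization (Chen et al., 2025). That work identifies the derivatives of the loss of a linear classifier head with feature moments. It then bounds the transfer measure between two domains by their low-order derivative differences and a remainder. We ask what the remainder can contain when the low orders agree exactly. For small datasets it contains nothing: agreement of gradients and Hessians forces agreement at every order. For large datasets it can hide whether an edge is present, and that edge can encode the solution of an NP-hard problem.

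Our contributions are as follows:

- *Exact Alignment:* We recover a dataset from its low-order moments in polynomial time. No correlation decay or sparsity is assumed.
- *Hardness from More Data:* We prove NP-hardness for exact empirical moments of any fixed order, at polynomial sample sizes.
- *The Least Order:* We determine the lowest tractable order, up to universal constants, as a function of width, accuracy and sample size.

Appendix D discusses related work and the origins of our tools.

## 2 Preliminaries

### 2.1 Ising Models and Moment Tables

An Ising model on $\{\pm1\}^n$ is a law
$$\mu(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big).$$
Its width is $\max_i(|h_i|+\sum_j|J_{ij}|)$. We write $\sigma_S=\prod_{i\in S}\sigma_i$.

A random sign vector is *$p$-unbiased* if each coordinate takes each value with probability at least $p$, given all other coordinates. Conditioning, marginalizing and concatenating independent vectors preserve this property. A model of width at most $\gamma$ is $p$-unbiased with $p=1/(1+e^{2\gamma})$.

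**Definition 1 (empirical table).** The order-$k$ table of a dataset $\sigma^1,\dots,\sigma^M$ consists of $M$ and the numbers $\frac1M\sum_s\sigma^s_S$ for $|S|\le k$.

Each entry takes $O(\log M)$ bits, and errors smaller than $1/M$ can be removed by rounding.

**Definition 2 (computational sufficiency).** Fix $\gamma,\varepsilon>0$ and a rational $a>0$. Order $k$ is *computationally sufficient* if some randomized $\mathrm{poly}(n)$-time algorithm has the following guarantee for all large $n$. Given the order-$k$ table of $M=\lceil n^a\rceil$ independent samples from any model of width at most $\gamma$, it returns $\hat J$ with $\max_{ij}|\hat J_{ij}-J_{ij}|\le\varepsilon$, with probability at least $2/3$. The least such $k\ge2$ is $k^*(\gamma,\varepsilon,a)$.

### 2.2 Moments as Derivatives

Each spin defines a classification problem with label $\sigma_i$ and features $\mathbf x=(1,\sigma_{-i})$. The interaction screening loss of a linear head is $\mathcal L_i(\boldsymbol\theta)=\mathbb E\exp(-\sigma_i\langle\boldsymbol\theta,\mathbf x\rangle)$. Under the model, its minimizer consists of the field and couplings at $i$ (Vuffray et al., 2016). For this loss, the duality of Chen et al. (2025) reads
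$$\nabla^j\mathcal L_i(0)=(-1)^j\,\mathbb E(\sigma_i\mathbf x)^{\otimes j}.$$
Two datasets of equal size thus have the same order-two table exactly when their empirical losses have the same gradients and Hessians at the origin.

### 2.3 Known Learners

**Fact 1 (Klivans and Meka, 2017).** There is a universal $C$ such that $M\ge Ce^{C\gamma}\varepsilon^{-4}\log(n/\varepsilon)$ full samples suffice to estimate all couplings within $\varepsilon\in(0,1)$. The algorithm succeeds with probability at least $0.9$ and takes time $\mathrm{poly}(n,M)$.

**Fact 2 (Jayakumar et al., 2026, Theorem 1 and Corollary 1).** Fix $\gamma$ and $\varepsilon\le4\gamma$, and put $A=3\gamma+\log(16\gamma(1+\gamma)/\varepsilon^2)$. Order $\lceil A/\mathrm W(A/(e\gamma))\rceil+1$ is computationally sufficient for every $a>0$, where $\mathrm W$ is the Lambert function.

## 3 Theory of Exact Moment Alignment

We treat small datasets first and large datasets second, and then combine the results. Appendices A, B and C prove the propositions, theorems and corollaries.

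### 3.1 Alignment of Small Datasets

**Theorem 1 (exact alignment).** *Draw $M$ independent samples from a $p$-unbiased law on $\{\pm1\}^n$.*

1. *If $M\le p\sqrt n/2$, then with probability at least $1-e^{-p^2n/8}$, the order-two table determines the dataset up to reordering.*
2. *For fixed $k\ge3$ and $p$, there is $c>0$ such that the order-$k$ table does so for all $M\le cn^{\lfloor k/2\rfloor}$, with probability $1-e^{-\Omega(n)}$.*

*On these events, a deterministic algorithm computes the dataset from the table in time $n^{O(k)}$.*

In case 1, any dataset of the same size with matching gradients and Hessians has the same empirical loss everywhere. The transfer measure between the two datasets is zero.

The theorem also covers higher-order Markov random fields. For example, $\mu\propto\exp(\sigma_1\sigma_2\sigma_3)$ has the same population means and correlations as the uniform law. Its empirical order-two table nevertheless reveals the samples.

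**Corollary 1 (learning from sufficient statistics).** *Let $\varepsilon\in(0,1)$, and suppose that*
$$Ce^{C\gamma}\varepsilon^{-4}\log(n/\varepsilon)\le M\le\frac{\sqrt n}{2(1+e^{2\gamma})}.$$
*Then all couplings can be estimated within $\varepsilon$ from the order-two table, with probability at least $2/3$. The running time is a polynomial in $n$ that does not depend on $\gamma$ or $\varepsilon$.*

For comparison, the algorithm in Fact 2 reads a table of size $n^{O(\gamma+\log(1/\varepsilon))}$.

### 3.2 Alignment of Large Datasets

**Theorem 2 (hardness of empirical tables).** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For every $k\ge2$ and $\gamma>1$, there is $\varepsilon_0>0$ such that order $k$ is not computationally sufficient when $a>3k$ and $\varepsilon\le\varepsilon_0$. With a universal constant $C$, one may take*
$$\varepsilon_0=\tfrac18\quad\text{if }\gamma\ge60k,\qquad\qquad\varepsilon_0=e^{-Ck\log(e+k/\gamma)}\quad\text{if }\gamma\ge2.$$

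For example, take width $120$ and accuracy $1/8$. Learning from the sufficient statistics of $n^{1/3}$ samples takes polynomial time, while learning from those of $n^7$ samples is NP-hard. This is possible because a learner cannot discard samples that have already been averaged.

### 3.3 The Least Order

**Corollary 2 (least tractable order).** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For $\gamma\ge2$, $\varepsilon\le1/8$ and $\ell=\log(1/\varepsilon)$,*
$$k^*(\gamma,\varepsilon,a)=\Theta\left(\min\left\{1+a,\ \frac{\gamma+\ell}{\log(e+\ell/\gamma)}\right\}\right),$$
*with universal constants. The upper bound is unconditional, and $k^*=2$ for $a<1/2$.*

## 4 Aligned Domains with Different Heads

We prove Theorem 2 in three steps. We construct two small domains with aligned moments, embed them in Ising models, and then simulate the empirical table without drawing samples from either model.

### 4.1 Masking an Edge

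Let $P_0$ be the following law on two *hubs* $\sigma_1,\sigma_2$ and $2m$ *leaves* $y$. The hubs are independent uniform signs. Given the hubs, the leaves are independent signs. The first $m$ have mean $\rho\sigma_1$ and the others have mean $\rho\sigma_2$.

**Definition 3 (mask).** A $K$-mask consists of $m$, rationals $\rho,\tau\in(0,1)$, and a function $G:\{\pm1\}^{2m}\to\mathbb Q$ such that $\tau\|G\|_\infty\le1$ and
$$\mathbb E_{P_0}[G(y)\mid\sigma_1,\sigma_2,(y_i)_{i\in I}]=\sigma_1\sigma_2\qquad\text{whenever }|I|\le K.$$

A mask defines a second domain
$$P_1=\frac{(1-\tau G(y))(1+\tau\sigma_1\sigma_2)}{1-\tau^2}\,P_0.\tag{1}$$
Given the hubs and any $K$ leaves, the fraction has mean one. Hence $P_0$ and $P_1$ have the same marginal on those variables. Yet the hubs have coupling $0$ under $P_0$ and coupling $\operatorname{artanh}\tau$ under $P_1$.

**Proposition 1 (existence of masks).** *For $K\ge2$, there are $K$-masks with*

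1. *$m=2K+1$, any rational $\rho\in(0,1)$, and $\tau=\rho^{2K+2}/(2(K+1)(K+2))$;*
2. *$m=40K+1$, $\rho=3/5$, and $\tau=1/4$.*

### 4.2 Embedding at Bounded Width

For $\beta>1$, let $x_\beta$ be the positive solution of $x=\tanh(\beta x)$. It is continuous and increasing in $\beta$.

**Proposition 2 (hidden edge).** *Fix $\gamma>1$ and a $K$-mask. Put $J=\operatorname{artanh}\tau$, and assume*
$$m\operatorname{artanh}\rho<(\gamma-J)\,x_\gamma.\tag{2}$$
*For large $L$, a $\mathrm{poly}(L)$-time algorithm maps formulas $\varphi_0,\varphi_1$ of length at most $L$ to an integer $n_0$ and numbers $(u_S)_{S\subseteq[n_0],\,|S|\le K}$ with the following property. If $\varphi_b$ is satisfiable and $\varphi_{1-b}$ is not, then some Ising model on $n_0$ spins has width at most $\gamma$, coupling $J_{12}=bJ$, and moments $\mathbb E\sigma_S=u_S+O(2^{-L})$.*

### 4.3 Simulating the Table

Put $w_i=(1+\sigma_i)/2$ and $W=(\prod_{i\in S}w_i)_{1\le|S|\le k}\in\{0,1\}^D$, where $D\le n^k$. The order-$k$ table is an explicit affine function of the integer vector $\sum_sW^s$. Write $V=W-\mathbb EW$, $\Sigma=\mathbb EVV^\top$ and $\|t\|_\Sigma^2=t^\top\Sigma t$.

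**Proposition 3 (Gaussian tables).** *Fix $k$ and $p$. Every $p$-unbiased law satisfies*
$$\|t\|_1\le C_{k,p}\,n^k\|t\|_\Sigma\qquad\text{for all }t\in\mathbb R^D.\tag{3}$$
*Fix also $a>3k$, and let $M=\lceil n^a\rceil$. Suppose that $\mathbb E|\langle t,V\rangle|^3\le B\|t\|_\Sigma^3$ for all $t$, where $B=n^{(a-3k)/4}$. Then $\sum_{s=1}^MW^s$ is within $o(1)$ in total variation of the coordinatewise rounding of $\mathcal N(M\,\mathbb EW,M\Sigma)$, uniformly over such laws.*

Population moments up to order $2k$ therefore suffice to simulate the exact empirical table of order $k$.

## 5 Closed-Form Table Inversion

We now describe the algorithm of Theorem 1. Put $r=\lfloor k/2\rfloor$, $v(\sigma)=(\sigma_S)_{|S|\le r}$ and $v_s=v(\sigma^s)$.

1. Form $H=\sum_sv_sv_s^\top$. Its $(S,T)$ entry is $M$ times the table entry for $S\triangle T$.
2. Compute a rational basis of a space $\mathcal B$ of matrices. If $k=3$, this is the span of the matrices $\sum_s\sigma_i^sv_sv_s^\top$ for $i\in[n]$. Otherwise it consists of the matrices whose columns lie in the range of $H$ and whose $(S,T)$ entry depends only on $S\triangle T$.
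3. Split the range of $H$ into the common eigenspaces of $BH^+$, for $B$ in this basis. Scale a generator of each so that its $\emptyset$ coordinate is one, and output its singleton coordinates.

## 6 Limitations and Future Directions

We determine the least order only up to constant factors. At order two, the range between $\sqrt n$ and $n^{6}$ samples remains open.

Theorem 1 needs a shared dataset and a table that is accurate enough to round. The algorithm of Jayakumar et al. (2026) needs neither. It would be useful to know whether low orders still suffice under errors between $1/M$ and $1/\sqrt M$.

The hardness results concern worst-case models of unbounded degree, and we do not address the estimation of external fields.

## 7 Conclusions

Whether empirical moments permit efficient learning depends on how many samples they summarize. A table of few samples can be inverted, so every sample-based learner applies to it. A table of many samples can be simulated from low-order population moments, and these can hide an edge from every efficient learner.

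## A Proof of Propositions

### A.1 Proposition 1

**Part 1.** For $z\in\{\pm1\}^m$, let $\mathrm{Maj}_j(z)$ be the majority of the first $j$ coordinates, with $\mathrm{Maj}_{-1}=0$. Define
$$d_i=\mathrm{Maj}_{2i+1}-\mathrm{Maj}_{2i-1},\qquad g(z,z')=\sum_{i,j\ge0,\ i+j\le K}d_i(z)\,d_j(z').$$
If exactly $l\le K$ coordinates of $z$ differ from $\sigma_1$, then $d_i(z)=0$ for $i>l$ and $\sum_{i\le l}d_i(z)=\sigma_1$. The same holds for $z'$ and $\sigma_2$. Thus $g=\sigma_1\sigma_2$ within Hamming distance $K$ of $(\sigma_1\mathbf1,\sigma_2\mathbf1)$.

Extend $g$ multilinearly and set $G(y)=g(y/\rho)$. The conditional expectation in Definition 3 replaces each argument outside $I$ by its hub. The resulting multilinear function of the arguments in $I$ equals $\sigma_1\sigma_2$ on the cube, and hence everywhere.

If $f$ depends on $j$ signs, its extension is $\sum_xf(x)\prod_{i\le j}\frac{1+x_iz_i}2$. When all $|z_i|=1/\rho$, this is at most $\rho^{-j}\|f\|_\infty$ in absolute value. So each of the $(K+1)(K+2)/2$ terms of $G$ is bounded by $4\rho^{-2K-2}$, which gives $\tau\|G\|_\infty\le1$.

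**Part 2.** For $s=\pm1$, let $\nu_s$ be the product law on $\{\pm1\}^m$ with mean $3s/5$. Let $\Pi_s$ be the orthogonal projection of $L^2(\nu_s)$ onto polynomials of degree at most $K$. A standardized coordinate has absolute value at most $2$, so the kernel of $\Pi_s$ is bounded by
$$\sum_{i\le K}\binom mi4^i\le32^K(9/8)^m.$$
Write $\mathrm{Maj}=\mathrm{Maj}_m$. The Chernoff bound gives $\nu_s(\mathrm{Maj}=-s)\le(4/5)^m$. Since $32(0.9)^{40}<1/2$ and $K\ge2$,
$$\|\Pi_s(f\,\mathbf 1_{\mathrm{Maj}=-s})\|_\infty\le\tfrac14\|f\|_\infty.$$
Therefore the right sides of the equations
$$f_s=s-\Pi_s\big((f_{-s}-f_s)\,\mathbf 1_{\mathrm{Maj}=-s}\big),\qquad s=\pm1,$$
define a $\frac12$-contraction in the supremum norm. The unique solution is rational, has degree at most $K$, and satisfies $\|f_s\|_\infty\le2$.

Put $F(z)=f_{\mathrm{Maj}(z)}(z)$. The equations say that $\Pi_sF=s$. Hence $F$ has conditional mean $s$ under $\nu_s$ given any $K$ coordinates. Take $G(y)=F(y_1,\dots,y_m)\,F(y_{m+1},\dots,y_{2m})$. ∎

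### A.2 Proposition 2

Constants in this subsection may depend on $\gamma$ and on the mask. We begin with a gadget of bounded width that behaves like a single spin.

The gadget is a tree of blocks. It has a root block and $d\ge2$ arms, each a path of $R$ further blocks. Every block $v$ has $N$ spins, with $N$ odd, and $\bar\sigma_v$ denotes their average. The log-weight is
$$\frac{\beta N}2\sum_v\bar\sigma_v^2+\Lambda\sum_{v\sim v'}\bar\sigma_v\bar\sigma_{v'}.$$
The *phase* $Z$ is the sign of the root average, and is uniform by symmetry. One spin in the last block of each arm is that arm's *port*. Put $\omega=\mathbb E[Z\pi]$ for a port $\pi$.

**Lemma 1.** *Fix a rational $\beta>1$. For large $L'$, one can choose $R,\Lambda,N\le\mathrm{poly}(d,L')$ so that:*

1. *the width is at most $\beta+1/L'$, and $|\omega-x_\beta|\le1/L'$;*
2. *every port satisfies $\mathbb E\big|\mathbb E[\pi\mid\text{spins outside its arm}]-\omega Z\big|\le2^{-L'}$;*
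3. *conditional moments of $O(1)$ spins given $Z$ are computable in time polynomial in $d$, $L'$ and the number of bits required.*

*Proof.* Put $\eta=2^{-L'-3}$, $R=L'+3$ and $\Lambda=C(L'+d)$ for a large constant $C$. Let $I=[x_\beta-1/\Lambda,\,x_\beta+1/\Lambda]$.

In an isolated block, the total weight of the average $x$ is within a factor $N+1$ of $e^{Nf(x)}$. Here $f(x)$ is $\beta x^2/2$ plus the entropy of a sign with mean $x$. The only maximizers of $f$ are $\pm x_\beta$, and both are nondegenerate. So the average lies outside $\pm I$ with probability $O(N^2)e^{-cN/\Lambda^2}$.

Interactions between blocks change probabilities by a factor of at most $e^{2\Lambda dR}$. A polynomial $N$ therefore puts all averages in $\pm I$, except with probability $\eta/2$. We also take $N\ge\Lambda dL'$, which gives the width bound.

Suppose adjacent blocks have $\bar\sigma_v\bar\sigma_{v'}\le-x_\beta^2/4$. Flipping all spins on one side of that tree edge is injective and multiplies the weight by at least $e^{\Lambda x_\beta^2/2}$. So this event has probability at most $e^{-\Lambda x_\beta^2/2}$. By a union bound, all averages lie in $Z\cdot I$ except with probability $\eta$.

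Now condition on the root and one arm having all their averages in $I$. These averages form a Markov chain whose $j$th transition from $x$ to $x'$ is proportional to
$$e^{\Lambda(x-x_\beta)(x'-x_\beta)}\,q_j(x'),$$
where $q_j$ does not depend on $x$. The exponential lies in $[e^{-1/4},e^{1/4}]$. Each transition thus dominates half of a law that does not depend on $x$.

By coupling, the conditional mean of the port is within $2^{1-R}=2\eta$ of a number $\tilde\omega\in I$, whatever the root average. The negative phase is symmetric. The arm depends on the other spins only through the root average, so removing the conditioning gives
$$\mathbb E\big|\mathbb E[\pi\mid\text{spins outside its arm}]-\tilde\omega Z\big|\le4\eta.$$
In particular $|\omega-\tilde\omega|\le4\eta$, and claims 1 and 2 follow. Claim 3 follows by dynamic programming on the tree over the $N+1$ possible averages of each block. ∎

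**Step 1: a circuit.** Consider a NAND circuit with four inputs: a bit $b'$, an assignment, a vector $y\in\{\pm1\}^{2m}$, and an integer $0\le z<2^L$. It accepts when the assignment satisfies $\varphi_{b'}$ and
$$z<2^{L-1}(1-b'\tau G(y)).$$
Under the promise, every accepted input has $b'=b$. In a uniformly random accepted input, $y$ has law proportional to $1-b\tau G(y)$, up to error $O(2^{-L})$.

Write one equation over $\mathbb F_2$ for each gate and one for acceptance. Add $2m$ leaf variables, each with an equation setting it equal to the corresponding input wire. Every equation has degree at most two and involves at most three wires and one leaf. Drop wires that occur in no equation.

**Step 2: hiding the wires.** Replace each wire by a sum of $T=2K+1$ new bits, called its shares. Leaves are not shared. Each monomial now involves at most two share indices. Each equation $Q=0$ can therefore be written as
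$$\sum_{c\in[T]^2}Q_c=0,$$
where $Q_{(i,j)}$ involves only $i$th and $j$th shares. Any constant or leaf is placed in $Q_{(1,1)}$.

For each equation, add a fresh bit $f_{\{c,c'\}}$ for every unordered pair of distinct cells. Replace the equation by the $T^2$ *constraints*
$$Q_c+\sum_{c'\ne c}f_{\{c,c'\}}=0.\tag{4}$$
On a connected graph, a system that prescribes the parity of the edge variables at each vertex is solvable exactly when the prescribed parities sum to zero. All solvable systems have equally many solutions. So a uniform solution of (4) has uniform accepted wires, and uniform shares given the wires.

Take any $K$ constraints, and condition on all wires and leaves. These constraints use at most $2K<T$ share indices, so their shares are independent uniform bits. Given all shares, their $f$ bits are uniform subject only to these constraints. Indeed, the remaining cells of each equation form a nonempty complete graph with total parity zero, so every local solution has equally many extensions.

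The bits in these $K$ constraints thus have an explicit conditional law. It depends only on the leaves that occur in them, and there are at most $K$ of these.

**Step 3: a model of large width.** Consider a constraint on bits $z_1,\dots,z_j$. Add a selector bit $\alpha_\xi$ for each of its $O(1)$ satisfying assignments $\xi$, and form the real quadratic penalty
$$\Big(\sum_\xi\alpha_\xi-1\Big)^2+\sum_{i\le j}\Big(z_i-\sum_\xi\xi_i\alpha_\xi\Big)^2.$$
This is a nonnegative integer. It vanishes exactly when the constraint holds and the selectors indicate its assignment. We regard the selectors as belonging to the constraint.

Let $\mathrm{Pen}$ be the total penalty and $n_1$ the number of bits. Identify bits with signs and add two hubs. The *logical model* has log-weight
$$-(L+n_1)\,\mathrm{Pen}+\operatorname{artanh}\rho\,\Big(\sigma_1\sum_{i\le m}y_i+\sigma_2\sum_{i>m}y_i\Big)+bJ\sigma_1\sigma_2.$$
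A nonzero penalty has probability $O(2^{-L})$. By Step 1 and (1), the hubs and leaves have law $P_b$ up to the same error. Given these variables and a zero penalty, the other bits form a uniform solution.

The marginals of $P_b$ on the hubs and $K$ leaves equal those of $P_0$. Together with Step 2, this gives:

> (∗) The joint law of the hubs and the bits of any $K$ constraints can be computed within $O(2^{-L})$ without knowing $b$.

**Step 4: reducing the width.** By (2), we can choose a rational $\beta\in(1,\gamma)$ with $m\operatorname{artanh}\rho<(\gamma-J)x_\beta$. Regard fields as couplings to a vertex frozen at $+1$. Let $A_{uv}$ be the nonzero logical couplings other than the one between the hubs. Choose a polynomially bounded integer $q\ge L\max|A_{uv}|$.

Replace each of the $n_1$ bits $u$ by a gadget with $d=q(n_1+3)$ arms. Write $Z_u$ for its phase and put $\omega_u=\omega$. Each hub, and the frozen vertex, stays a single spin that serves as its own phase and port, with $\omega_u=1$.

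Keep the coupling $bJ$ between the hubs. Replace every $A_{uv}$ by $q$ *links* between ports of $u$ and $v$, using each gadget port at most once. Each link has the coupling $j_{uv}$ defined by
$$\omega_u\omega_v\tanh j_{uv}=\tanh(A_{uv}/q).$$
Let $U$ be the number of links, and apply Lemma 1 with $L'=L+4U$.

As $L\to\infty$, every $j_{uv}$ is $o(1)$, so gadget spins have width at most $\beta+o(1)$. A hub has width at most $J+(1+o(1))\,m\operatorname{artanh}(\rho)/x_\beta$. Both bounds are below $\gamma$ for large $L$. The number of spins $n_0$ is polynomial in $L$.

**Step 5: computing the moments.** Let $\nu$ be the product of the gadget laws and two uniform hubs. Relative to $\nu$, the new model has density proportional to
$$e^{bJ\sigma_1\sigma_2}\prod_{\text{links}}(1+\pi\pi'\tanh j_{uv}),$$
where $\pi,\pi'$ are the ports of the link. Each factor in the product lies in $[1/2,3/2]$.

Fix $S$ with $|S|\le K$. Call a link *touched* if one of its ports lies in an arm that meets $S$. At most $K$ links are touched.

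Consider the numerator and denominator of $\mathbb E\sigma_S$ as integrals under $\nu$. An arm of an untouched link enters each integrand only through its port, and does so affinely. By Lemma 1, we may replace these ports one at a time by $\omega Z$, with total error $O(U2^{U-L'})$. The denominator is $\Omega(2^{-U})$.

After the replacement, an untouched link contributes $1+Z_uZ_v\tanh(A_{uv}/q)$. The product of $q$ such factors is proportional to $e^{A_{uv}Z_uZ_v}$. Hence
$$\mathbb E\sigma_S=\mathbb E_{\text{logical}}\,\Phi_S(Z)+O(2^{-L}),$$
where
$$\Phi_S(Z)=\mathbb E_\nu\Big[\sigma_S\prod_{\text{touched}}\frac{1+\pi\pi'\tanh j_{uv}}{1+Z_uZ_v\tanh(A_{uv}/q)}\ \Big|\ Z\Big].$$
The function $\Phi_S$ is bounded by $3^K$ and does not depend on $b$. It can be computed by expanding the product and applying claim 3 of Lemma 1 in each gadget.

Each spin of $S$ makes $\Phi_S$ depend on one logical vertex, or on the two ends of one logical edge. Apart from hubs and the frozen vertex, these belong to a single constraint. So (∗) lets us compute $\mathbb E_{\text{logical}}\Phi_S$ within $O(2^{-L})$. We output this value as $u_S$. ∎

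### A.3 Proposition 3

Constants here may depend on $k$, $p$ and $a$. For an independent copy $W'$ of $W$, put
$$\Delta(t)^2=1-|\mathbb Ee^{i\langle t,W\rangle}|^2=\mathbb E\big[1-\cos\langle t,W-W'\rangle\big].$$

**Step 1: the characteristic function.** We claim that
$$\|t\|_1\le Cn^k\Delta(t)\qquad\text{for }t\in[-\pi,\pi]^D.\tag{5}$$
Write $P(w)=\langle t,W\rangle$, and let $|x|_{\mathbb T}$ be the distance from $x$ to $2\pi\mathbb Z$. Since $1-\cos x\ge2|x|_{\mathbb T}^2/\pi^2$, some constant $x_0$ satisfies $\mathbb E|P(w)-x_0|_{\mathbb T}\le3\Delta(t)$.

Overwriting at most $k$ coordinates of $w$ by fixed values gives a law of density at most $p^{-k}$ relative to the original. For nonempty $S$, the discrete derivative
$$\partial_SP(w)=\sum_{T\supseteq S}t_T\prod_{i\in T\setminus S}w_i$$
is an alternating sum of $2^{|S|}$ overwritten values of $P$, with signs summing to zero. Hence $\mathbb E|\partial_SP|_{\mathbb T}\le C\Delta(t)$, and so
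$$|t_S|\le C\Delta(t)+\sum_{T\supsetneq S}|t_T|.$$
Downward induction gives $|t_S|\le Cn^{k-|S|}\Delta(t)$, and summing over $S$ proves (5). Since $\Delta(t)\le\|t\|_\Sigma$, homogeneity gives (3). In particular, $\Sigma$ is invertible.

**Step 2: typical points.** Put $\delta=\sqrt{n^k\log n/M}$. Our assumptions give $n^k\delta\to0$ and $MB\delta^3\to0$. Let
$$\mathcal E=\{z\in\mathbb Z^D:\ z-M\,\mathbb EW=M\Sigma\lambda\text{ for some }\|\lambda\|_\Sigma\le\delta\}.$$
These are the lattice points within Mahalanobis distance $\sqrt M\delta=\sqrt{n^k\log n}$ of the mean.

By (3) and duality, rounding moves a point by Mahalanobis distance at most $Cn^k/\sqrt M$. Markov's inequality then puts the rounded Gaussian in $\mathcal E$ with probability $1-o(1)$. Since $n^k\delta\to0$, its mass at $z\in\mathcal E$ is $1+o(1)$ times the Gaussian density
$$g(z)=(2\pi)^{-D}e^{-M\|\lambda\|_\Sigma^2/2}\,I_0,\qquad I_0=\int_{\mathbb R^D}e^{-M\|t\|_\Sigma^2/2}\,dt.$$
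It remains to show that $\Pr(\sum_sW^s=z)=(1+o(1))g(z)$ uniformly on $\mathcal E$.

**Step 3: Fourier inversion.** Let $\psi(\zeta)=\mathbb Ee^{\zeta^\top V}$. Then
$$\Pr\Big(\sum_sW^s=z\Big)=(2\pi)^{-D}\int_{[-\pi,\pi]^D}\psi(\lambda+it)^M\,e^{-M(\lambda+it)^\top\Sigma\lambda}\,dt.\tag{6}$$

First consider $\|t\|_\Sigma\le\delta$. By (3), both $\|t\|_1$ and $\|\lambda\|_1$ are $o(1)$, so this region lies inside the domain of integration. For $\zeta=\lambda+it$, Taylor's formula and the third-moment bound give
$$\psi(\zeta)=\exp\big(\tfrac12\zeta^\top\Sigma\zeta+O(B\delta^3)\big).$$
The integrand in (6) is therefore $(1+o(1))\,e^{-M\|\lambda\|_\Sigma^2/2}e^{-M\|t\|_\Sigma^2/2}$. Since $M\delta^2\ge D\log n$, this region contributes $(1+o(1))g(z)$.

For the remaining $t$, tilt the law of $W$ by $e^{\langle\lambda,V\rangle}/\psi(\lambda)$, which is uniformly $1+o(1)$. The cosine formula, applied to the tilted law, gives
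$$1-\left|\frac{\psi(\lambda+it)}{\psi(\lambda)}\right|^2\ge\tfrac12\Delta(t)^2.$$
So the integrand has modulus at most $2e^{-M\|\lambda\|_\Sigma^2/2}e^{-M\Delta(t)^2/4}$. We bound the integral of the last factor over two regions.

- If $\|t\|_1\le1$, then $1-\cos x\ge x^2/3$ on $[-1,1]$ gives $\Delta(t)^2\ge\frac23\|t\|_\Sigma^2$. The integral over such $t$ with $\|t\|_\Sigma>\delta$ is at most $e^{-M\delta^2/12}\,6^{D/2}I_0=o(I_0)$.
- If $\|t\|_1>1$, then (5) bounds the integral by $(2\pi)^De^{-cMn^{-2k}}$. Hadamard's inequality gives $\det\Sigma\le1$, so $I_0\ge M^{-D/2}$. Since $a>3k$, we have $Mn^{-2k}\gg D\log M$, and this integral is also $o(I_0)$. ∎

## B Proof of Theorems

### B.1 Theorem 1

Call a dataset *regular* if $H$ has rank $M$ and, when $k\ne3$, also $\dim\mathcal B=M$. Regularity depends only on the table.

**Regular datasets are recovered.** Let $X$ be the matrix with columns $v_s$. It has full column rank. For $k\ne3$, the $M$ independent matrices $v_sv_s^\top$ lie in $\mathcal B$, so they span it. In all cases, then, each basis element is $B=X\Gamma X^\top$ with $\Gamma$ rational and diagonal, and $BH^+X=X\Gamma$.

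Any two samples receive different diagonal entries in some basis element. For $k\ne3$ this holds because $\mathcal B$ contains all diagonal choices of $\Gamma$. For $k=3$ it holds because the samples are distinct. The common eigenspaces are therefore the lines $\mathbb Rv_s$.

All eigenvalues are rational, so the computation is exact and takes polynomial time. Another dataset with the same table would also be regular and would give the same output. This proves uniqueness. It remains to show that a random dataset is regular.

**Order two.** Let $\xi^i=(\sigma_i^1,\dots,\sigma_i^M)$. A nonzero multilinear polynomial of degree at most two is nonzero at a $p$-unbiased vector with probability at least $p^2$. To see this, condition on all variables outside one monomial of maximal degree.

These polynomials form a space of dimension at most $M^2+1\le p^2n/2$. Reveal $\xi^1,\dots,\xi^n$ in turn. While the subspace vanishing on the revealed vectors is nonzero, each step lowers its dimension with conditional probability at least $p^2$. By the Chernoff bound, it ends at zero with probability at least $1-e^{-p^2n/8}$.

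On this event, no nonzero linear form vanishes on all $\xi^i$, so the $v_s$ are independent. Any $B\in\mathcal B$ is then $X\Gamma X^\top$ with $\Gamma$ symmetric. The equations $B_{\{i\},\{i\}}=B_{\emptyset,\emptyset}$ say that
$$\sum_{s\ne t}\Gamma_{st}(\xi_s\xi_t-1)$$
vanishes at every $\xi^i$. So $\Gamma$ is diagonal and $\dim\mathcal B=M$.

**Higher orders.** We use the following lemma.

**Lemma 2.** *Fix $q$, $p$ and $\alpha>0$. Let $u$ be $p$-unbiased, with $q$ blocks of $h$ coordinates. Let $\mathcal P$ be a space of polynomials that are affine in each block, with $\dim\mathcal P\ge\alpha(h+1)^q$. With probability $1-e^{-\Omega(h)}$, some member of $\mathcal P$ is nonzero at $u$.*

*Proof.* Index monomials by $\{0,\dots,h\}^q$ in lexicographic order, where $0$ stands for the factor $1$. The nonzero members of $\mathcal P$ have exactly $\dim\mathcal P$ distinct leading (largest) indices. So at least an $\alpha/2$ fraction of the prefixes $\mathbf i\in\{0,\dots,h\}^{q-1}$ extend to at least $\alpha(h+1)/2$ leading indices $(\mathbf i,j)$.

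Fix such a prefix. For each of its values $j\ge1$, choose a polynomial with leading index $(\mathbf i,j)$, and substitute the last block of $u$. The coefficients above $\mathbf i$ remain zero. The coefficient at $\mathbf i$ is affine in the first $j$ coordinates of the block, with nonzero slope in the $j$th. Revealing coordinates in order shows that all these coefficients vanish with probability at most $(1-p)^{\alpha(h+1)/2-1}$.

By a union bound, the substituted space has dimension at least $(\alpha/2)(h+1)^{q-1}$ with probability $1-e^{-\Omega(h)}$. Condition on the last block and repeat. After $q$ steps a nonzero constant remains. ∎

Let $M\le cn^r$ with $c$ small. Fix a sample $s$, condition on the others, and take $r$ disjoint blocks of $h=\lfloor n/r\rfloor$ spins. The block-affine polynomials that vanish on the other samples form a space of dimension at least $(h+1)^r-M$. By Lemma 2, one of them is nonzero at $\sigma^s$ with probability $1-e^{-\Omega(n)}$. A union bound over $s$ shows that the $v_s$ are independent. This completes the case $k=3$.

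Now let $r\ge2$. Take disjoint blocks $I_1,\dots,I_r,I_1',\dots,I_r'$ of size $h=\lfloor n/(2r)\rfloor$. Choose indices $i_l\in I_l$ and $i'_l\in I'_l$, and put $R=\{i_2,\dots,i_r\}$ and $R'=\{i'_2,\dots,i'_r\}$. Define
$$Q(\sigma,\sigma')=(\sigma_{i_1}\sigma'_{i_1'}-\sigma_{i_1'}\sigma'_{i_1})\,(\sigma_R\sigma'_{R'}-\sigma_{R'}\sigma'_R).$$
Let $\mathcal Q$ be the span of these $h^{2r}$ polynomials. Its members are symmetric, have degree at most $r$ in each argument, and vanish when $\sigma=\sigma'$.

Fix $s\ne t$. Condition on the other samples, on $\sigma^s$ in the primed blocks, and on $\sigma^t$ in the unprimed blocks. Each generator $Q(\sigma^s,\sigma^t)$ becomes affine in each of the $2r$ free blocks. It has exactly one monomial of degree $2r$, and different generators have different such monomials. So the generators remain independent.

Requiring $Q(\sigma^u,\cdot)\equiv0$ for every $u\notin\{s,t\}$ imposes at most $M(n+1)^r\le h^{2r}/2$ linear conditions. By Lemma 2, with probability $1-e^{-\Omega(n)}$, some $Q\in\mathcal Q$ meets these conditions and has $Q(\sigma^s,\sigma^t)\ne0$. Take a union bound over all pairs.

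Write $Q(\sigma,\sigma')=v(\sigma)^\top\Omega\,v(\sigma')$, and let $B=X\Gamma X^\top\in\mathcal B$ with $\Gamma$ symmetric. By Fourier inversion, a matrix whose entries depend only on $S\triangle T$ is a linear combination of the matrices $v(\sigma)v(\sigma)^\top$. Since $Q(\sigma,\sigma)=0$,
$$0=\langle\Omega,B\rangle=\sum_{u,u'}\Gamma_{uu'}\,Q(\sigma^u,\sigma^{u'})=2\,\Gamma_{st}\,Q(\sigma^s,\sigma^t).$$
Thus $\Gamma$ is diagonal and the dataset is regular. ∎

### B.2 Theorem 2

**Choice of mask.** Put $K=2k$. If $\gamma\ge60k$, use part 2 of Proposition 1. Then $m\operatorname{artanh}\rho=(40K+1)\log2<28K$, while $J<0.26$ and $x_\gamma>0.99$. So (2) holds.

Otherwise use part 1, with a rational $\rho$ such that
$$\frac{\gamma x_\gamma}{4m}\le\operatorname{artanh}\rho\le\frac{\gamma x_\gamma}{2m}.$$
Here $\tau\le1/60$, so $J<\gamma/2$ and (2) holds again.

In both cases put $\varepsilon_0=\tau/2$, so that $2\varepsilon_0<J$. In the first case $\varepsilon_0=1/8$. If $2\le\gamma<60k$, then $x_\gamma>0.9$, so $\rho\ge c\gamma/k$ for a universal $c$. This gives $\log(1/\varepsilon_0)\le Ck\log(e+k/\gamma)$, which also holds in the first case.

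**Padding.** Suppose exactly one of $\varphi_0,\varphi_1$ is satisfiable. Take the model of Proposition 2 and add independent uniform spins, for a total of $n=(n_0+L)^{C'}$. Here $C'$ is a large integer constant.

We check the third-moment condition of Proposition 3. Let $P=\langle t,V\rangle$. Let $\mathbb E_0$ and $\mathbb E_1$ average over the original and the added spins, respectively. With the added spins fixed, (3) for the original model gives
$$|P|\le Cn_0^k\,(\mathbb E_0P^2)^{1/2}.$$
Bonami's lemma states that $\mathbb Ef^4\le9^k(\mathbb Ef^2)^2$ for polynomials of degree at most $k$ in uniform signs (O'Donnell, 2014, Chapter 9). Together with Minkowski's inequality, it yields
$$\mathbb EP^4\le Cn_0^{2k}\,\mathbb E_1(\mathbb E_0P^2)^2\le Cn_0^{2k}\big(\mathbb E_0(\mathbb E_1P^4)^{1/2}\big)^2\le C\,9^kn_0^{2k}\,(\mathbb EP^2)^2.$$
By Cauchy–Schwarz, $\mathbb E|P|^3\le O(n_0^k)\|t\|_\Sigma^3$. For large $C'$, the coefficient is at most $n^{(a-3k)/4}$.

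**Simulation.** The mean and covariance of $W$ depend only on moments of order at most $2k$. Moments that involve an added spin are zero, and Proposition 2 supplies the others within $O(2^{-L})$.

By (3), the least eigenvalue of $\Sigma$ is at least $cn^{-2k}$. Both $n$ and $M$ are polynomial in $L$. The Gaussian with the computed parameters is therefore within $o(1)$ in total variation of the true Gaussian. We sample it to sufficient precision and round. By Proposition 3, this produces a table within $o(1)$ in total variation of the empirical one, in polynomial time and without knowledge of $b$.

**Solving SAT.** Suppose order $k$ is computationally sufficient for some $\varepsilon\le\varepsilon_0$. Run the learner on the simulated table, stopping it at its polynomial time bound. Since $2\varepsilon<J$, thresholding $\hat J_{12}$ identifies $b$ with probability at least $2/3-o(1)$. Repetition makes the error exponentially small. We can thus select the satisfiable one of two formulas whenever exactly one is satisfiable.

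Given a satisfiable formula, apply this procedure to its two restrictions on the first variable, and keep the selected restriction. If both are satisfiable, either choice is valid. Continue through the variables, with the same $L$, and check the final assignment. This finds a satisfying assignment with high probability and never accepts an unsatisfiable formula. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

## C Proof of Corollaries

**Corollary 1.** Recover the dataset by Theorem 1, shuffle it, and apply Fact 1. The failure probability is at most $0.1+e^{-p^2n/8}\le0.1+e^{-M^2/2}<1/3$. The running time is polynomial in $n$ because $M\le n$. ∎

**Corollary 2.** Put $\kappa=(\gamma+\ell)/\log(e+\ell/\gamma)$. Theorem 1 and Fact 1 give $k^*=2$ for $a<1/2$, $k^*\le3$ for $a<1$, and $k^*\le2\lfloor a\rfloor+2$ for $a\ge1$. In Fact 2, $A=\Theta(\gamma+\ell)$ and $\mathrm W(A/(e\gamma))=\Theta(\log(e+\ell/\gamma))$. So $k^*=O(\kappa)$ as well.

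For the lower bound, let $2\le k<a/3$ and $k\le c\kappa$. We have
$$\kappa\le2\max\Big\{\gamma,\ \frac{\ell}{\log(e+\ell/\gamma)}\Big\}.$$
For a small universal $c$, it follows that either $\gamma\ge60k$, or $k\le\ell$ and $Ck\log(e+k/\gamma)\le\ell$. In both cases Theorem 2 excludes order $k$. Thus $k^*\ge\max\{2,\min\{a/3,c\kappa\}\}$. ∎

## D More Related Work

**Learning from Moments.** Bresler et al. (2014) and Montanari (2015) reduce partition function approximation to inversion of the population moment map. Jayakumar et al. (2026) replace the interaction screening gradient by a Taylor polynomial, and leave lower bounds on the order open. Theorem 2 shows that their order is optimal up to constants for large datasets, while Theorem 1 improves on it for small ones. Risteski and Vuong (2026) prove hardness for a different task, generating new samples from a model of bounded width.

**Moment Decomposition.** Section 5 uses established linear algebra. Order two corresponds to binary source separation (van der Veen, 1997) and sign component decomposition (Kueng and Tropp, 2021). Tropp (2018) verified the relevant independence condition for independent entries. Order three is Jennrich's method (Harshman, 1970), and higher orders follow De Lathauwer et al. (2007). Lemma 2 is a qualitative form of the echelon argument of Anari et al. (2018). Our treatment of pairs resembles the smoothed analysis of Bhaskara et al. (2019). The contribution of Theorem 1 is to verify regularity for dependent spins at any fixed width, and so to turn these methods into learners.

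**Hardness Constructions.** Pairs of moment-matched distributions are a standard source of lower bounds, for example in Dagan and Feldman (2020). Our hiding of wires follows the secret sharing idea of Ishai et al. (2003). Broadbent and Grilo (2020) use locally simulatable witnesses to prove hardness for a quantum marginal problem. Gadgets with phases and ports go back to Sly (2010), and Galanis et al. (2024) use mean-field versions. The selection argument for SAT is due to Selman (1979). Proposition 3 uses classical exponential tilting, and is related to the high-dimensional local limit theorem of Kuperberg et al. (2017).
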